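# Integrative Analysis under a Model Size Guarantee: Sharp Limits of Penalization in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative analysis fits several cancer subtypes jointly, so that they can borrow strength from one another. For their compound penalty, Liu et al. (2013) state an error bound together with a model size guarantee: at most $K$ times the true number of gene–subtype associations are selected. In this study, we determine how far the error bound can be improved while that guarantee holds uniformly over the coefficients. The setting is uncensored Gaussian regression with $M$ subtypes and unknown, well-conditioned covariances. Each subtype has $n$ subjects and at most $k\ge 2K$ associations, and the number of genes $d$ exceeds a fixed power of $kM$.

Suppose that the subtypes share their genes and $n\gtrsim K^3(kM)^2\log d$. Then no symmetric monotone penalty, convex or not, has a global minimizer that keeps the guarantee and improves on the squared error of separate analysis by more than a factor of order $K$. For $K\ge2$, the best factor is of order $\min(K,M,\log d)$. Over all estimators that keep the guarantee, and for all $n\gtrsim k\log d$, the best factor is of order $\min\{K^2n/(k\log d),M,\log d\}$. A pruning estimator attains it, so penalization is suboptimal by an unbounded factor. Matching bounds are established for every degree of sharing.

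## 1 Introduction

Subtypes of the same cancer may share some susceptibility genes and differ in others. The heterogeneity model describes this with a gene-by-subtype coefficient matrix that has few nonzero rows, each of which may contain zeros. Liu et al. (2013) estimate this matrix using a bridge penalty composed with a group Lasso penalty.

The first theorem in their Appendix states two conclusions under the sparse Riesz condition (SRC). Let $q$ be the true number of associations and $C$ the condition number in the SRC. First, at most $(2+4C)q$ associations are selected. As in the Lasso result of Zhang and Huang (2008), no minimum effect size is assumed. Second, the squared error is of order $q\log d$ divided by the sample size.

The number of subtypes $M$ is fixed in that theorem, so it does not distinguish the sample size $n$ of one subtype from the pooled size $Mn$. Yet this distinction is the reason for integrating. Separate analysis already achieves $q\log d/n$. When all genes are shared, joint analysis can achieve $q\log d/(Mn)+q/n$ (Lounici et al. 2011). We ask whether a better penalty, or any other method, can deliver this gain and still keep the first conclusion.

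Without a size guarantee, the optimal rates under two-level sparsity are known (Cai et al. 2022; Li et al. 2022), as are those for partially shared coefficient values (Li and Li 2026). The closest results with size bounds are those of Zhang et al. (2023) and Liu et al. (2025), whose thresholding algorithms are rate optimal. With $s$ important genes, they select $O(ss_0)$ coefficients, where $s_0$ is the number of associations per gene for which the algorithm is tuned. If the genes turn out to be subtype-specific, that bound is $O(s_0q)$ rather than $O(q)$.

For a single dataset, Song and Cheng (2018) study the false discoveries of rate optimal estimators, and Abraham et al. (2024) study sparsity-preserving multiple tests, a notion close to the one used here. Lower bounds for whole classes of penalties are known for local minimizers under ill-conditioned designs (Zhang et al. 2017) and for contaminated tasks (Tian et al. 2026). To our knowledge, the cost of a size guarantee in integrative analysis has not been determined.

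We determine this cost, up to constants, in the Gaussian setting of Section 2. Section 3 treats all symmetric monotone penalties at once, for sufficiently large $n$. Section 4 treats arbitrary estimators. We use the two conclusions of Liu et al. (2013) only as a specification and do not rely on their proofs.

## 2 Model Size under the Heterogeneity Model

### 2.1 Data and model settings

Consider the accelerated failure time model with one SNP per gene, zero intercepts and no censoring. The Kaplan–Meier weights are then equal, and the loss is ordinary least squares. For independent subtypes $m=1,\dots,M$, the $n$ log survival times satisfy
$$Y^m=X^m\beta^m+\epsilon^m .$$
The rows of $X^m$ are iid $N(0,\Sigma^m)$, and $\epsilon^m\sim N(0,\sigma_m^2I_n)$ is independent of $X^m$. Fix $\rho\in(0,1/2]$, which may be arbitrarily small. The unknown pairs $(\Sigma^m,\sigma_m)$ are *admissible* if each $\Sigma^m$ has unit diagonal and eigenvalues in $[1-\rho,1+\rho]$, and $1/2\le\sigma_m^2\le1$.

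For $b=(b^1,\dots,b^M)\in\mathbb R^{d\times M}$, let $q(b)$ be the number of nonzero entries, $s(b)$ the number of nonzero rows, and $\|b\|$ the Frobenius norm. Define
$$\mathcal B(k)=\{b:\ q(b^m)\le k\text{ for all }m\},\qquad \mathcal B(s,k)=\{b\in\mathcal B(k):\ s(b)\le s\}.$$
The case $s=k$ describes fully shared genes, and $s=kM$ imposes no sharing.

### 2.2 Parsimony and risk

An estimator is **$K$-parsimonious** if
$$\Pr\{q(\hat\beta)\le Kq(\beta)\}\ge0.9$$
for every $\beta\in\mathcal B(k)$ and all admissible $(\Sigma^m,\sigma_m)$. This is weaker than keeping the false discovery proportion at most $1-1/K$ with probability $0.9$.

The **risk** of an estimator is the least $R$ such that $\Pr\{\|\hat\beta-\beta\|^2\le R\}\ge0.9$ for every $\beta\in\mathcal B(s,k)$ and all admissible $(\Sigma^m,\sigma_m)$. Thus accuracy is measured when genes are shared, while the size guarantee must hold whether or not they are.

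We use the following conditions, where $a$ is a sufficiently large constant depending only on $\rho$.

**(C1)** $K,k,s,M$ are positive integers with $2K\le k\le s\le kM$. In addition, $d\ge(kM)^a$ and $n\ge ak\log d$.

**(C2)** $n\ge aK^3(kM)^2\log d$.

The requirements on $n$ and $d$ hold eventually when $k$ and $M$ are fixed, $d\to\infty$ and $\log d/n\to0$. This is the regime of Liu et al. (2013). Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\rho$.

Under (C1) and without a size guarantee, the minimax risk has the familiar order
$$R_0=\frac{s\log d+kM\log(es/k)}{n}.$$
The Appendix includes a proof for our parameter space.

## 3 Limits of Penalized Marker Selection

### 3.1 Penalty functions

A **penalty** is a nonrandom, lower semicontinuous function $P:\mathbb R^{d\times M}\to[0,\infty]$ with $P(0)=0$ and the following two properties.

* *Symmetry:* $P$ is unchanged when the genes (rows) are permuted.
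* *Monotonicity:* $P$ does not increase when one entry is multiplied by a number in $[0,1]$.

A **penalized estimator** is a global minimizer of
$$\frac1{2n}\sum_{m=1}^M\|Y^m-X^mb^m\|^2+P(b).\tag{1}$$
The penalty may depend on $n,d,M,s,k,K$ and $\rho$. It need not be convex, continuous or additive over genes. Examples include the compound bridge $\lambda_n\sum_j(\sum_m|b_j^m|)^\gamma$, composite MCP, sparse group Lasso, sorted penalties and cardinality constraints.

**Theorem 3.1.** *Suppose that (C1) and (C2) hold. Every $K$-parsimonious penalized estimator has risk*
$$\gtrsim\ R_0+\frac{kM\log d}{Kn}.\tag{2}$$
*If $K\ge2$, some $K$-parsimonious penalized estimator has risk of this order.*

All proofs are given in the Appendix. For bounded $K$, the right side of (2) has order $kM\log d/n$, which is the rate of separate analysis. Replacing the compound bridge by another penalty in this class cannot change that.

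Table 1 shows the source of the difficulty. Under $\beta_0$, each subtype has its own weak gene, which is correlated with a common block of genes. Now replace the measurements of each weak gene, in its own subtype, by independent noise. The new data follow exactly the homogeneous model $\beta_1$, with independent genes.

**Table 1.** The two models for $K=1$, $k=2$ and three subtypes. Here $\mu\asymp\sqrt{\log d/n}$ and $\delta=\rho\mu/\sqrt2$. Empty cells are zero.

| Gene | $\beta_0$: S1 | S2 | S3 | $\beta_1$: S1 | S2 | S3 |
|---|---|---|---|---|---|---|
| 1 | | | | $\delta$ | $\delta$ | $\delta$ |
| 2 | | | | $\delta$ | $\delta$ | $\delta$ |
| 3 | $\mu$ | | | | | |
| 4 | | $\mu$ | | | | |
| 5 | | | $\mu$ | | | |

When $n$ is large, the two datasets are easy to tell apart. The main step of the proof shows that a parsimonious penalized estimator nevertheless returns the same matrix on both, with probability at least $3/4$. Parsimony under $\beta_0$ then forces it to miss half of the associations in $\beta_1$.

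### 3.2 Tuning parameter selection

The lower bound persists when a criterion such as BIC chooses among size-capped fits.

**Proposition 3.2.** *Suppose that (C1) holds, and let $N\le d^{1/8}$ be a positive integer with $n\ge aKN^2\log d$. Consider at most $d^{1/8}$ penalties, each infinite when $q(b)>N$. Let $\hat\beta$ be chosen among their minimizers by a rule that uses only the responses, the minimizers and their fitted values. If $\hat\beta$ is $K$-parsimonious, its risk satisfies (2).*

## 4 Marker Selection beyond Penalization

### 4.1 Optimal rate

**Theorem 4.1.** *Suppose that (C1) holds. The infimum of the risk over all $K$-parsimonious estimators is of order*
$$R_0+M\left(\frac{k\log d}{Kn}\right)^2 .$$

The lower bound uses the covariance perturbation of Ren et al. (2015) and Cai and Guo (2017), applied independently in each subtype. Table 2 summarizes the results for fully shared genes.

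**Table 2.** Order of the best gain $(kM\log d/n)/\text{risk}$ when $s=k$, under (C1).

| Estimators | Gain |
|---|---|
| All | $\min(M,\log d)$ |
| $K$-parsimonious | $\min\{M,\ \log d,\ K^2n/(k\log d)\}$ |
| $K$-parsimonious and penalized, under (C2) with $K\ge2$ | $\min(M,\log d,K)$ |

When $n\asymp k\log d$, no parsimonious method gains more than order $K^2$. When $n\gtrsim kM\log d$, the full gain is available even with $K=1$. Under (C2), penalization with bounded $K$ loses a factor of order $\min(M,\log d)$.

### 4.2 A pruning estimator

The upper bounds hold for fixed designs. Say that the SRC holds with rank $r$ if, for every $m$,
$$c_*\|v\|^2\le\|X^mv\|^2/n\le c^*\|v\|^2\qquad\text{whenever }q(v)\le r .$$
Write $C=c^*/c_*$ and assume $r\ge2k$. Define
$$H(b)=s(b)\log d+q(b)\log\frac{eMs(b)}{q(b)},\qquad H(0)=0 .$$
This depends only on the support $S$ of $b$, and we also write $H(S)$. In the style of Birgé and Massart (2001), for $\eta\ge0$ let
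$$P_\eta(b)=\frac{40}{n}\{H(b)+\eta\,q(b)\log d\}\quad\text{on }\mathcal B(k),$$
with $P_\eta=\infty$ elsewhere. Since $H$ increases with the support, $P_\eta$ is a penalty.

To define the new estimator, replace $X^m$ by $X^m/\sqrt n$ and $\beta$ by $\sqrt n\beta$, and undo the scaling at the end. Put $t=r-k$ and $\tau=\sqrt{6c^*\log d}$.

For each set $V$ of between $1$ and $k$ genes, fix a $1/2$-net of the unit vectors supported on $V$, with at most $5^{|V|}$ elements. For each $v$ in the net and each $m$, Lemma A.3 provides a vector $w=w_{m,V,v}$ with $\|w\|\le1$ and
$$|\sqrt{c_*}\,v'h-w'X^mh|\le\sqrt{c^*/t}\,\|h_{V^c}\|_1\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$
Define $\nu_{m,V}(z)=\max_v|w_{m,V,v}'z|$ and $\nu_{m,\emptyset}=0$. Let $\mathcal C$ be the symmetric convex set of all $(z^1,\dots,z^M)$ such that
$$\max_m\|X^{m\prime}z^m\|_\infty\le\tau,\qquad \sum_m\nu_{m,S^m}(z^m)^2\le16H(S)\tag{4}$$
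for every support $S=(S^1,\dots,S^M)$ with all $|S^m|\le k$. The estimator has three steps.

1. Compute the penalized estimator $\tilde\beta$ with penalty $P_0$.
2. Find $\bar\beta$ minimizing $q(b)$ over $b\in\mathcal B(k)$ with $(Y^m-X^mb^m)_m\in\mathcal C$. If no such $b$ exists, set $\bar\beta=0$. Put $\ell_m=q(\bar\beta^m)$.
3. Keep the $K\ell_m$ entries of $\tilde\beta^m$ that are largest in absolute value, and set the others to zero.

The vectors $w$ are debiasing scores as in Zhang and Zhang (2014) and Javanmard and Montanari (2014). The first constraint in (4) is that of Candès and Tao (2007). Minimizing complexity over a confidence set follows Donoho (1988). The sparsity tests of Carpentier and Verzelen (2021) for unknown covariance need a squared separation of order $\log d/n$ per additional coefficient in this regime. Paying that in each subtype would forfeit the gain, and the joint constraint in (4) avoids it.

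**Theorem 4.2.** *Let the designs be fixed and satisfy the SRC with rank $r\ge2k$. Let $d\ge3M$, let the errors be as in Section 2.1, and let $K$ be a positive integer. For every $\beta\in\mathcal B(k)$, the following hold with probability at least $1-4/d$, with constants depending only on $c_*$ and $c^*$.*

*(i) If $K\ge2$, the penalized estimator with penalty $P_{12/K}$ satisfies $q(\hat\beta)\le Kq(\beta)$ and*
$$n\|\hat\beta-\beta\|^2\lesssim H(\beta)+q(\beta)\log d/K .$$

*(ii) The pruning estimator satisfies $q(\hat\beta)\le Kq(\beta)$ and*
$$n\|\hat\beta-\beta\|^2\lesssim H(\beta)+\frac{\log d}{K^2r}\sum_m q(\beta^m)^2 .$$

Neither estimator uses $s$. Liu et al. (2013) assume the SRC with rank $(3+4C)q(\beta)$. Whenever $r\ge q(\beta)$, we have $\sum_m q(\beta^m)^2/r\le\max_m q(\beta^m)\le s(\beta)$, so the last term in (ii) is at most $H(\beta)$. Under their rank condition, the pruning estimator with $K=1$ therefore selects no more associations than truly exist, and has squared error $O(H(\beta)/n)$.

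## 5 Discussion

In this study, we have shown that a model size guarantee limits how much strength can be borrowed across subtypes. For arbitrary estimators, the limit disappears once each subtype is large enough. For symmetric monotone penalties, it remains however large $n$ becomes.

The results have several limitations. First, uniformity of the guarantee is essential to the proofs, because the difficult coefficients shrink with $n$. Second, Theorem 3.1 does not cover local minimizers, fusion penalties or data-dependent gene weights. When (C2) fails, we do not determine the exact rate for penalization. Third, the pruning estimator requires a combinatorial search and knowledge of the SRC parameters.

Finally, our covariates are Gaussian rather than bounded genotypes, and there is no censoring. The lower bound in Theorem 4.1 extends to independent censoring with any fixed law, since such censoring can be simulated from complete data. We have not extended the other results to censored data.

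## Appendix

### A.1 Preliminaries

We use three published inequalities.

**(F1)** $\Pr(\chi_p^2>2p+3x)\le e^{-x}$ for $x>0$ (Laurent and Massart 2000).

**(F2)** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).

**(F3)** Let $\mathbb P_1,\dots,\mathbb P_J$, $J\ge2$, have pairwise Kullback–Leibler divergences at most $D$. For disjoint events $E_i$, $\min_i\mathbb P_i(E_i)\le\max(0.85,\,D/\log J)$. This is Birgé's lemma (Massart 2007, Chapter 2).

**Lemma A.1.** *Under (C1), every estimator has risk $\gtrsim R_0$.*

*Proof.* Take $\Sigma^m=I$ and $\sigma_m=1$. The divergence between two parameters is $n/2$ times their squared distance.

Choose $g$ disjoint groups of $p$ matrix positions, and put $\pm\delta$ in exactly one position of each group. These matrices correspond to words of length $g$ over $2p$ letters. The Gilbert–Varshamov bound gives at least $\max\{2,(2p)^{cg}\}$ words at pairwise Hamming distance at least $g/4$, for an absolute $c>0$. Their squared distances lie in $[g\delta^2/2,\,4g\delta^2]$. Let $\delta^2$ be a small multiple of $\log(2p)/n$. Applying (F3) to the events $\{\|\hat\beta-\beta\|^2<g\delta^2/8\}$ shows that the risk is $\gtrsim g\log(2p)/n$.

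First take $g=s$ and $p=\lfloor d/s\rfloor$. The groups use disjoint sets of genes, each group lies in one subtype, and each subtype has at most $k$ groups. Next take $g=kM$ and $p=\lfloor s/k\rfloor$, with $k$ groups per subtype among the first $s$ genes. Both families lie in $\mathcal B(s,k)$, and they give the two terms of $R_0$. ∎

### A.2 Lower bound for penalized estimators

Put
$$\lambda=\sqrt{\log d/n},\qquad\mu=\lambda/20,\qquad \ell=\lfloor k/(2K)\rfloor\ge k/(4K).$$
Choose disjoint sets $B_1,\dots,B_\ell$ of $2K$ genes, and let $u_i=\mathbf 1_{B_i}/\sqrt{2K}$. Choose $\ell M$ further distinct genes $j(i,m)$. Let $A$ be the set of positions $(j(i,m),m)$.

Generate $(X,Y)$ from the model with
$$\Sigma^m=I+\rho\sum_{i=1}^{\ell}\big(u_ie_{j(i,m)}'+e_{j(i,m)}u_i'\big),\quad \beta_0^m=\mu\sum_{i=1}^{\ell}e_{j(i,m)},\quad\sigma_m^2=1-\ell\mu^2(1-\rho^2).$$
The eigenvalues of $\Sigma^m$ are $1$ and $1\pm\rho$, so these parameters are admissible.

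Obtain $Z$ from $X$ by replacing the columns indexed by $A$ with independent standard normal vectors. Then $Z$ has iid standard normal entries. The vectors $X^m_{j(i,m)}-\rho X^mu_i$ are independent of one another and of $Z$, with covariance $(1-\rho^2)I$. Hence $(Z,Y)$ follows the model with identity covariances, unit error variances and coefficients
$$\beta_1^m=\rho\mu\sum_{i=1}^\ell u_i .$$
We have $\beta_0\in\mathcal B(k)$ with $q(\beta_0)=\ell M$, and $\beta_1\in\mathcal B(s,k)$ with $q(\beta_1)=2K\ell M$.

**Lemma A.2.** *Suppose that (C1) holds and $K\le\kappa\log d$, where $\kappa$ is a small absolute constant. Let $N\le d^{1/8}$ be a positive integer with $n\ge aKN^2\log d$. There is an event $E$ of probability at least $0.99$, and for each penalty $P$ an event $F_P$ of probability at least $1-d^{-1/4}$, with the following property. On $E\cap F_P$, if minimizers of (1) for $(X,Y)$ and for $(Z,Y)$ both have at most $N$ nonzero entries, then they are equal and vanish on $A$.*

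*Proof.* Throughout, we use that $\sqrt K N\lambda\le a^{-1/2}$ is sufficiently small. For a design $W$, let $z_W^m=W^{m\prime}Y^m/n$ and $G_W^m=W^{m\prime}W^m/n$. Minimizing (1) is the same as maximizing
$$Q_W(b)=\sum_m\Big(z_W^{m\prime}b^m-\tfrac12b^{m\prime}G_W^mb^m\Big)-P(b).$$

*Step 1: the event $E$.* Let $|\cdot|_\infty$ denote the largest absolute entry. By Bernstein's inequality and a union bound, there is an absolute $L\ge1$ such that, with probability at least $0.995$, for all $m$,
$$|G_X^m-\Sigma^m|_\infty,\ |G_Z^m-I|_\infty,\ |z_X^m|_\infty,\ |z_Z^m|_\infty\le L\lambda,\qquad 0.9\le\|Y^m\|/\sqrt n\le1.1.\tag{5}$$

Let $V=B_i\cup\{j(i,m)\}$ and $W\in\{X,Z\}$. The covariance between the covariates in $V$ and the response has norm at most $\mu\sqrt{1+\rho^2}$, and the response has variance at least one. Condition on $Y^m$ with $\|Y^m\|\le1.1\sqrt n$. Then $(z_W^m)_V$ is Gaussian, with mean of norm at most $1.4\mu$ and covariance at most $2I/n$.

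Apply (F1) with $x=\log(400kM)$. For small $\kappa$ and large $a$, we have $(2/n)(4K+2+3x)\le(0.6\mu)^2$. There are at most $kM$ triples $(i,m,W)$. Thus, with probability at least $0.99$, (5) holds and
$$\|(z_W^m)_V\|\le2\mu\qquad\text{for all }i,m,W.\tag{6}$$
This is the event $E$.

*Step 2: sparse maximizers are bounded.* Define the compact set
$$\mathcal G=\{b:\ q(b)\le N,\ \ \|b^m\|_1\le4LN\lambda,\ \ \|b^m_{B_i}\|\le6\mu\ \text{ for all }i,m\}.$$
We claim that on $E$, every global maximizer $b$ of $Q_X$ or $Q_Z$ with $q(b)\le N$ lies in $\mathcal G$.

Fix $m$, drop the indices $m$ and $W$, and let $\Sigma$ be the population covariance of the design in question. Shrinking one entry does not increase $P$. Hence
$$b_j\{z_j-(Gb)_j\}\ge0\qquad\text{for every }j.\tag{7}$$
Summing over all $j$ and using (5) gives
$$L\lambda\|b\|_1\ge b'Gb\ge\tfrac12\|b\|^2-L\lambda\|b\|_1^2\ge\frac{\|b\|_1^2}{4N}.$$
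So $\|b\|_1\le4LN\lambda$. Now sum (7) over $j\in V$. Since $\Sigma$ has no entries between $V$ and its complement, (6) gives
$$\tfrac12\|b_V\|^2\le b_V'\Sigma_{VV}b_V\le\|b_V\|\big(2\mu+4L^2\sqrt{2K+1}\,N\lambda^2\big)\le3\mu\|b_V\|.$$
This proves the claim.

*Step 3: symmetry.* Each $Q_W$ is upper semicontinuous, so it attains its maximum on $\mathcal G$. For fixed $W$, this maximum is a finite convex function of $Y$. For every maximizer $b$, the vector $(W^mb^m/n)_m$ is a subgradient of that function. The fitted values are therefore unique for almost every $Y$. Since $n\ge2N$, any $2N$ columns of each $W^m$ are linearly independent for almost every $W$. Thus the maximizer over $\mathcal G$, denoted $\Phi(W,Y)$, is unique for Lebesgue almost every $(W,Y)$.

At least $d/2$ genes lie outside $\bigcup_iB_i$. Permuting these genes preserves $P$, $\mathcal G$ and the law of $(Z,Y)$. Those among them selected by $\Phi(Z,Y)$ therefore form an exchangeable set of size at most $N$. The positions in $A$ belong to distinct genes, so for $J\subseteq A$,
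$$\Pr\{\Phi(Z,Y)\text{ is nonzero at every position of }J\}\le(2N/d)^{|J|}.\tag{8}$$

*Step 4: favoring the positions in $A$.* For $\omega\in\{-1,0,1\}^A$, define $Z(\omega)$ by adding
$$\omega_{(j,m)}\,\frac{\sqrt{\log d}}2\,\frac{Y^m}{\|Y^m\|}$$
to column $j$ of $Z^m$, for each $(j,m)\in A$.

The columns of $Z$ in $A$ are standard normal and independent of $Y$ and of all other columns. If $\omega$ vanishes outside $J$, the likelihood ratio of $(Z(\omega),Y)$ to $(Z,Y)$ thus has second moment at most $d^{|J|/4}$. By Cauchy–Schwarz and (8),
$$\Pr\{\Phi(Z(\omega),Y)\text{ is nonzero at every position of }J\}\le\big(\sqrt{2N}\,d^{-3/8}\big)^{|J|}.$$
Sum this over nonempty $J\subseteq A$ and the $3^{|J|}$ choices of $\omega$. The total is at most
$$\exp\big(3kM\sqrt{2N}\,d^{-3/8}\big)-1\le d^{-1/4}.$$
Let $F_P$ be the event that none of these events occurs and that every $\Phi(Z(\omega),Y)$ is unique.

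Let $(b^*,\omega^*)$ maximize $Q_{Z(\omega)}(b)$ jointly over $\mathcal G\times\{-1,0,1\}^A$, with value $Q^*$. Let $J$ be the set of positions in $A$ where $b^*$ is nonzero. Setting $\omega^*$ to zero outside $J$ does not change the value, so we may assume that it vanishes there. Then $b^*=\Phi(Z(\omega^*),Y)$, and $F_P$ forces $J=\emptyset$. Consequently, on $F_P$,
$$b^*_A=0,\qquad Q^*=Q_X(b^*)=Q_Z(b^*),\qquad b^*=\Phi(Z,Y).\tag{9}$$

*Step 5: comparison with the correlated design.* We show that on $E$, for $b\in\mathcal G$ and $\omega=\operatorname{sign}(b_A)$,
$$Q_{Z(\omega)}(b)-Q_X(b)\ge\mu\|b_A\|_1.\tag{10}$$
The two designs agree outside $A$. At a position of $A$ where $b$ is nonzero, the added vector moves the score by $\lambda\|Y^m\|/(2\sqrt n)\ge9\mu$ in the direction of $b$. The scores under $X$ and $Z$ are each at most $2\mu$ in absolute value, by (6). So the linear terms contribute at least $5\mu\|b_A\|_1$ to (10).

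For the quadratic terms, (5) gives $|G^m_{Z(\omega)}-G^m_Z|_\infty\le(L/0.9+1/4)\lambda^2\le L\lambda$. Hence
$$G_X^m-G^m_{Z(\omega)}=(\Sigma^m-I)+\Delta^m,\qquad|\Delta^m|_\infty\le3L\lambda,$$
and $\Delta^m$ vanishes outside the rows and columns indexed by $A$. By the definition of $\mathcal G$,
$$\tfrac12\sum_m|b^{m\prime}(\Sigma^m-I)b^m|\le\rho\sum_{i,m}|b^m_{j(i,m)}|\,|u_i'b^m|\le3\mu\|b_A\|_1,$$
$$\tfrac12\sum_m|b^{m\prime}\Delta^mb^m|\le12L^2N\lambda^2\|b_A\|_1\le\mu\|b_A\|_1 .$$
This proves (10).

*Step 6: conclusion.* Work on $E\cap F_P$. Let $b$ be a global maximizer of $Q_X$ with $q(b)\le N$. By Step 2, (9) and (10),
$$Q^*=Q_X(b^*)\le Q_X(b)\le Q^*-\mu\|b_A\|_1 .$$
So $b_A=0$ and $Q_Z(b)=Q_X(b)=Q^*$, which gives $b=b^*$. A global maximizer of $Q_Z$ with at most $N$ nonzero entries also lies in $\mathcal G$, and so it equals $b^*$. ∎

**Proof of the lower bound in Theorem 3.1.** If $K>\kappa\log d$, the second term of (2) is at most $R_0/\kappa$, and Lemma A.1 suffices.

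Otherwise, apply Lemma A.2 with $N=KkM$, which (C1) and (C2) permit. Parsimony gives $q(\hat\beta(X,Y))\le K\ell M\le N$ and $q(\hat\beta(Z,Y))\le N$, each with probability at least $0.9$. Thus, with probability at least $0.79-d^{-1/4}\ge3/4$, the two estimates coincide and have at most $K\ell M$ nonzero entries.

The matrix $\beta_1$ has $2K\ell M$ entries equal to $\rho\mu/\sqrt{2K}$. At least half of them are then estimated as zero, so
$$\|\hat\beta(Z,Y)-\beta_1\|^2\ge\frac{\ell M\rho^2\mu^2}2\ge\frac{\rho^2}{3200}\cdot\frac{kM\log d}{Kn}.\tag{11}$$
Together with Lemma A.1, this proves (2). ∎

**Proof of Proposition 3.2.** As above, we may assume $K\le\kappa\log d$. Intersect $E$ with the events $F_P$ of all the penalties. With probability at least $0.99-d^{-1/8}$, each candidate is the same for both datasets and vanishes on $A$. The fitted values then agree as well, so the rule makes the same choice. Parsimony under $\beta_0$ gives (11) with probability at least $3/4$, and Lemma A.1 supplies the term $R_0$. ∎

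### A.3 Lower bound for arbitrary estimators

**Proof of the lower bound in Theorem 4.1.** Keep $\ell=\lfloor k/(2K)\rfloor$. Let $u$ be the unit vector that is constant and positive on the first $k$ genes. Put
$$\alpha^2=\frac{\ell\log d}{8n}\le\rho^2,\qquad\theta=\frac{\alpha^2}{1-\alpha^2}.$$
Write one observation as $(x,y)$ with $y=\theta u'x+\xi$. Under the reference law $\mathbb P_1$, we take $(x,\xi)\sim N(0,I_{d+1})$ in every subtype. Its coefficient matrix lies in $\mathcal B(s,k)$ and has $kM$ entries equal to $\theta/\sqrt k$.

Among the other genes, form $\ell$ disjoint groups of size $p=\lfloor(d-k)/\ell\rfloor\ge d/k$. Choose one gene uniformly from each group, and let $v$ equal $1/\sqrt\ell$ on the chosen genes and zero elsewhere. In $\mathbb R^{d+1}$, put $f=(u,1)/\sqrt2$ and $\bar v=(v,0)$. Consider the alternative law
$$(x,\xi)\sim N\big(0,\ I+\sqrt2\,\alpha(f\bar v'+\bar vf')\big).$$
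Under this law, $\operatorname{Cov}(x)=\Sigma=I+\alpha(uv'+vu')$ and
$$\operatorname{Cov}(x,y)=\theta u+\alpha(1+\theta)v=\Sigma\,\frac{\alpha v}{1-\alpha^2}.$$
So the regression vector is $\alpha v/(1-\alpha^2)$, which has $\ell$ nonzero entries. The error variance is $1+\theta^2-\alpha^2/(1-\alpha^2)^2=1-\theta\ge2/3$. These parameters are admissible. Draw $v$ independently for each subtype, and let $\mathbb P_0$ be the resulting mixture.

By Mehler's formula, the likelihood ratio of one observation $\zeta=(x,\xi)$ is
$$\sum_{i\ge0}(\sqrt2\alpha)^i\psi_i(f'\zeta)\psi_i(\bar v'\zeta),$$
where $\psi_i$ are the orthonormal Hermite polynomials. For two choices $v$ and $\tilde v$, the product of these ratios has mean $(1-2\alpha^2v'\tilde v)^{-1}$ under the reference law. If the two choices have $O$ genes in common, then $v'\tilde v=O/\ell$ and
$$(1-2\alpha^2O/\ell)^{-n}\le\exp(4n\alpha^2O/\ell)=d^{O/2}.$$
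For independent choices, $O$ is binomial with parameters $\ell$ and $1/p$. Therefore
$$1+\chi^2(\mathbb P_0,\mathbb P_1)\le(1+\sqrt d/p)^{\ell M}\le\exp(k^2M/\sqrt d).$$
By (C1), the total variation distance is at most $0.1$.

Parsimony gives $q(\hat\beta)\le K\ell M\le kM/2$ with $\mathbb P_0$-probability at least $0.9$, and hence with $\mathbb P_1$-probability at least $0.8$. On this event, the squared error under $\mathbb P_1$ is at least
$$\frac{M\theta^2}{2}\ge\frac M{2048}\left(\frac{k\log d}{Kn}\right)^2 .$$
Lemma A.1 supplies the term $R_0$. ∎

### A.4 Upper bounds

In Lemma A.3 and the proof of Theorem 4.2, we use the scaling of Section 4.2. The SRC then reads $c_*\|v\|^2\le\|X^mv\|^2\le c^*\|v\|^2$. Note that $t=r-k\ge\max(k,r/2)$.

**Lemma A.3.** *For $|V|\le k$ and a unit vector $v$ supported on $V$, there is a vector $w$ with $\|w\|\le1$ that satisfies (3).*

*Proof.* We use the block decomposition of Candès and Tao (2007). Given $h$, split $V^c$ into blocks $T_1,T_2,\dots$ of size $t$ in decreasing order of $|h_j|$, the last block possibly being smaller. Then $\|h_{T_{i+1}}\|\le\|h_{T_i}\|_1/\sqrt t$, so
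$$\sqrt{c_*}\,v'h\le\|X^mh_{V\cup T_1}\|\le\|X^mh\|+\sum_{i\ge2}\|X^mh_{T_i}\|\le\|X^mh\|+\sqrt{c^*/t}\,\|h_{V^c}\|_1 .$$
The right side is the support function of the compact convex set
$$\{X^{m\prime}w+g:\ \|w\|\le1,\ g_V=0,\ \|g\|_\infty\le\sqrt{c^*/t}\}.$$
Hence $\sqrt{c_*}\,v$ belongs to this set, which gives (3). ∎

**Proof of Theorem 4.2.** The number of supports with $s$ genes and $q$ positions is at most $d^s(eMs/q)^q=e^{H}$, and $H\ge s\log d+q$. Therefore
$$\sum_{S\ne\emptyset}e^{-2H(S)}\le\sum_{s,q\ge1}d^{-s}e^{-q}\le1/d.\tag{12}$$

(i) Let $X$ be the block diagonal design, $S_0$ the support of $\beta$, and $\Pi_S$ the projection onto the span of the columns in $S\cup S_0$. By (F1) and (12), with probability at least $1-2/d$,
$$\|\Pi_S\epsilon\|^2\le8\{H(S)+H(S_0)\}\qquad\text{for all }S.$$
Let $\hat\beta$ be the minimizer with penalty $P_\eta$, let $S$ be its support, and put $h=\hat\beta-\beta$ and $\pi=nP_\eta\ge40H$. Comparing $\hat\beta$ with $\beta$ gives
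$$\tfrac12\|Xh\|^2+\pi(\hat\beta)\le\epsilon'Xh+\pi(\beta)\le\tfrac14\|Xh\|^2+\|\Pi_S\epsilon\|^2+\pi(\beta).$$
Each column of $h$ has at most $2k\le r$ nonzero entries. So, for every $\eta\ge0$,
$$\tfrac{c_*}4\|h\|^2+\tfrac45\pi(\hat\beta)\le\tfrac65\pi(\beta).\tag{13}$$
With $\eta=12/K$, this is the stated error bound. Since $d\ge eM$, we also have $H(\beta)\le2q(\beta)\log d$. Then (13) gives, for $K\ge2$,
$$q(\hat\beta)\le\tfrac32(2/\eta+1)\,q(\beta)=(K/4+3/2)\,q(\beta)\le Kq(\beta).$$

(ii) We first show that $\epsilon\in\mathcal C$ with probability at least $1-2/d$. The first constraint in (4) fails with probability at most $2Md^{-2}\le1/d$. For $V\ne\emptyset$,
$$\mathrm E\exp\{\nu_{m,V}(\epsilon^m)^2/4\}\le\sqrt2\cdot5^{|V|}\le e^{2|V|}.$$
By independence across subtypes and Markov's inequality, the constraint for $S\neq\emptyset$ fails with probability at most $e^{2|S|-4H(S)}\le e^{-2H(S)}$. Now sum using (12).

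Assume from now on that $\epsilon\in\mathcal C$ and that (13) holds. Then $\beta$ is feasible in Step 2 of the estimator, so
$$q(\hat\beta)\le K\sum_m\ell_m\le Kq(\beta).$$
Let $D_m$ be the distance from $\beta^m$ to the vectors with at most $K\ell_m$ nonzero entries. Step 3 projects $\tilde\beta^m$ onto this set, so
$$\|\hat\beta^m-\beta^m\|\le2\|\tilde\beta^m-\beta^m\|+D_m.\tag{14}$$
By (13) with $\eta=0$, we have $\|\tilde\beta-\beta\|^2\lesssim H(\beta)$. Also $D_m=0$ unless $\ell_m<q(\beta^m)/K$.

Put $h^m=\bar\beta^m-\beta^m$ and $\nu_m=\nu_{m,S_0^m}(X^mh^m)$. Since $(X^mh^m)_m$ is a difference of two elements of $\mathcal C$,
$$\|X^{m\prime}X^mh^m\|_\infty\le2\tau,\qquad\sum_m\nu_m^2\le64H(\beta).\tag{15}$$

Fix $m$ and drop it from the notation. Let $V$ be the support of $\beta$, and let $T$ be the part of the support of $\bar\beta$ outside $V$. Then $h=h_V+h_T$ and $|T|\le\ell$. Moreover $D\le\|\beta-\bar\beta_V\|=\|h_V\|$. Some vector $v$ in the net has $v'h\ge\|h_V\|/2$, so (3) gives
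$$\|h_V\|\le2\nu/\sqrt{c_*}+2\sqrt{C\ell/t}\,\|h_T\|.\tag{16}$$
Next, $\|Xh_T\|^2=h_T'X'Xh-(Xh_T)'Xh_V$. The SRC and (15) therefore give
$$\|h_T\|\le2\tau\sqrt\ell/c_*+C\|h_V\|.\tag{17}$$

If $16C^3\ell\le t$, substituting (17) into (16) yields
$$\|h_V\|\le\frac{4\nu}{\sqrt{c_*}}+\frac{8\sqrt C\,\tau\ell}{c_*\sqrt t}.$$
If $16C^3\ell>t$, use that $h$ has at most $2k\le2t$ nonzero entries. Then $c_*\|h\|^2\le\|Xh\|^2\le2\tau\sqrt{2t}\,\|h\|$, and so
$$\|h_V\|\le\frac{2\tau\sqrt{2t}}{c_*}\le\frac{32\sqrt2\,C^3\tau\ell}{c_*\sqrt t}.$$

In both cases, $D_m^2\lesssim\nu_m^2+\ell_m^2\log d/r$. Sum over those $m$ with $\ell_m<q(\beta^m)/K$. The result follows from (14) and (15). ∎

**Proof of the upper bounds in Theorems 3.1 and 4.1.** Put $r=\lfloor n/(64\log d)\rfloor$, so that $r\ge2k$ by (C1). Apply (F2) with $x=\sqrt n/4$ to every whitened submatrix with $\min(r,d)$ columns. The Gaussian designs then satisfy the SRC with rank $r$, $c_*=1/8$ and $c^*=27/8$, except with probability at most
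$$2Md^re^{-n/32}\le2Me^{-n/64}\le1/d.$$
Define the pruning estimator to be zero when the SRC fails.

Conditioning on the designs, the conclusions of Theorem 4.2 hold with probability at least $1-5/d\ge0.9$. Thus both estimators are $K$-parsimonious, the penalized one for $K\ge2$. For $\beta\in\mathcal B(s,k)$, we have $H(\beta)\le nR_0$, $q(\beta)\le kM$ and $\sum_mq(\beta^m)^2\le Mk^2$. Since $r\asymp n/\log d$, parts (i) and (ii) give the rates in Theorems 3.1 and 4.1, respectively. Finally, (13) with $\eta=0$ and Lemma A.1 show that the unconstrained minimax risk has order $R_0$. ∎
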